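# Counting the Solutions of Impartial Trimmed k-means for Functional Data as the Trimming Level Varies

Claude

*Autonomous unpublished manuscript*

**Abstract**

The version of impartial trimmed k-means whose centers are sample curves is run at every trimming level of an interval, and its different solutions are counted. The score is quadratic and the data lie in an infinite-dimensional Hilbert space. Their law is assumed to have a regular density with respect to a Gaussian measure around the untrimmed region, and unique, nondegenerate population centers. If these centers do not depend on the level, the count is bounded in probability. Otherwise its exact order is found: it is the same for every k, and it is log n for the Wiener measure. If no center is shared by two levels, a law of large numbers holds, with a closed-form constant when k = 1.

*Key words:* Impartial Trimming, Functional Data, k-medoids, Solution Path, Small Ball Probabilities.

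## 1 Introduction

The dependence of a robust cluster procedure on its trimming level is analyzed. Impartial trimmed k-means (ITkM) were introduced in [7]. To handle functional data, Cuesta-Albertos and Fraiman [6] proposed the following approximation:

- Every set of $k$ sample curves is a candidate set of centers.
- Each candidate is scored after discarding the proportion $\alpha$ of the data farthest from it.
- The candidate with the lowest score is the solution.

They applied it to 111 electricity consumption curves at 13 trimming levels. Only two different solutions appeared for $k=2$, and only two for $k=3$. These repetitions were part of their argument about the number of groups and of outliers.

This leads to a question which seems not to have been posed: *how many different solutions should be expected as the trimming level varies?* It is peculiar to this algorithm. Ordinary ITkM centers are averages, which move whenever a curve is discarded, while a sample curve can remain optimal over a whole range of levels.

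We answer it for the quadratic score, under the hypotheses of Subsection 2.2 (a locally Gaussian-dominated law, and unique, nondegenerate population centers). Either the population centers do not move and the number $N_n$ of solutions is bounded in probability, or $N_n$ has exact order $\sqrt{\Lambda_n}$. Here $\Lambda_n=n^{o(1)}$ depends only on the eigenvalues of the Gaussian measure. If no center is shared by two levels, $N_n/\sqrt{\Lambda_n}$ converges in probability to a positive constant. For $k=1$ this constant is $\pi^{-1/2}$ times a Riemannian length of the curve described by the trimmed mean.

Earlier asymptotic results concern a fixed level. Consistency with centers in the sample is proved in [6] and, without trimming, in [2]. For unrestricted centers in finite dimension, there is a central limit theorem in [9] and there are risk bounds in [5]. Following the solutions across levels is an established exploratory tool [10, 15], but we know of no limit theorem for their number.

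The closest probabilistic results are those of [1] and [11] on sections of Poisson–Voronoi tessellations of growing dimension. When $k=1$, our local limit is the one-dimensional Gaussian–Voronoi tessellation which appears in [11], and the factor $\pi^{-1/2}$ corresponds to the limiting mean chord length in [1]. Our small ball estimates use the classical tilting method, as in [8] and [12]. The additional difficulties here are that the $k$ centers interact through the cells and the trimming, and that a growing number of local counts must be added up. Proposition 5.6 is the estimate which deals with both.

Section 2 contains the definitions and hypotheses, and Section 3 the results. In Section 4 we consider Brownian noise and exhibit, for every $k$, laws satisfying all the hypotheses. The proofs are in the Appendix.

Throughout, $(E,\|\cdot\|)$ is a real, separable, infinite-dimensional Hilbert space. We fix a centered Gaussian measure $\gamma$ on $E$, whose covariance has eigenvalues $\mu_1\ge\mu_2\ge\dots>0$ in an orthonormal basis $\{e_i\}$. With $x_{(i)}=\langle x,e_i\rangle$, put
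$$|x|^2=\sum_i\mu_i x_{(i)}^2,\qquad |x|_*^2=\sum_i x_{(i)}^2/\mu_i .$$
Thus $|\cdot|_*$ is the Cameron–Martin norm, which is dual to $|\cdot|$. The three norms are extended to $E^k$ by adding squares. We denote by $\bar E$ the completion of $(E,|\cdot|)$, and by $\mathcal W$ the law on $\bar E$ of $\sum_i\xi_ie_i$, where the $\xi_i$ are independent standard normal variables.

## 2 Trimming paths

### 2.1 Population and sample solutions

Let $X_1,X_2,\dots$ be independent with law $P$, and let $P_n$ be the empirical law. For $y\in E^k$ set $\ell_y(x)=\min_j\|x-y_j\|^2/2$. The trimmed score is
$$D(\alpha,y)=\inf\Big\{\int\ell_y\,\tau\,dP:\ 0\le\tau\le1,\ \int\tau\,dP\ge1-\alpha\Big\}.$$
It equals the integral over $(0,1-\alpha)$ of the quantile function of $\ell_y$. Hence we have the standard formula
$$D(\alpha,y)=\max_{s\in\mathbb R}\Big\{(1-\alpha)s-\int(s-\ell_y)_+\,dP\Big\},\tag{1}$$
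where the maximum is attained at the $(1-\alpha)$-quantiles of $\ell_y$. We write $D(\alpha,y;Q)$ when $P$ is replaced by $Q$, and $D_n$ when $Q=P_n$.

A set $\{y_1,\dots,y_k\}$ is a *solution at level $\alpha$* if $y$ minimizes $D_n(\alpha,\cdot)$ over $\{X_1,\dots,X_n\}^k$. This is the estimate of [6]. Let $N_n(I)$ be the number of sets which are solutions at some level in $I$. We fix $0<a<b<1$ and study
$$N_n=N_n([a,b]).$$

### 2.2 Hypotheses and normalization

**(H1)** For each $\alpha\in[a,b]$, the minimizers of $D(\alpha,\cdot)$ on $E^k$ are the orderings of a single set $H_\alpha$ of $k$ distinct points.

Let $r_\alpha$ be the smallest radius for which the closed balls centered at the points of $H_\alpha$ cover probability at least $1-\alpha$.

**(H2)** There are $\delta>0$ and a continuous $f$ on $E$, with $0<\inf f\le\sup f<\infty$, such that $dP=f\,d\gamma$ on every ball $B(h,r_\alpha+\delta)$ with $h\in H_\alpha$, $\alpha\in[a,b]$.

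**(H3)** For each $\alpha\in[a,b]$, the Hessian of $D(\alpha,\cdot)$ at its minimizers is injective.

This Hessian exists by Proposition 3.1. Hypothesis (H2) puts no condition on $P$ away from the untrimmed region, so it allows for outliers and requires no moments.

Finally, let $\Lambda_n$ be the solution of $\mathcal I(\Lambda_n)=\log n$, where
$$\mathcal I(\lambda)=\frac12\sum_i\Big[\log(1+\lambda\mu_i)-\frac{\lambda\mu_i}{1+\lambda\mu_i}\Big].$$
The summands are nonnegative and increasing, and $2\mathcal I(\lambda)\ge\sum_{i\le d}(\log(\lambda\mu_i)-1)$ for every $d$. Therefore $\Lambda_n\to\infty$ and $\Lambda_n=n^{o(1)}$.

## 3 Smoothness and Asymptotic Results

We begin with the population path.

**Proposition 3.1** *Under (H1) and (H2), the sets $H_\alpha$ can be ordered into a continuous curve $h(\alpha)=(h_1(\alpha),\dots,h_k(\alpha))$, and $D$ is $C^2$ near each point $(\alpha,h(\alpha))$. Its Hessian in $y$ at this point is*
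$$A_\alpha=\operatorname{diag}(p_1,\dots,p_k)-K_\alpha,\qquad 0\le\langle K_\alpha u,u\rangle\le C|u|^2,$$
*where $p_j=p_j(\alpha)>0$ is the untrimmed mass of the $j$-th cluster. If (H3) also holds, then $h$ is $C^1$ and $v_\alpha:=A_\alpha\dot h(\alpha)$ satisfies $|v_\alpha|_*<\infty$.*

**Theorem 3.2 (Order of the number of solutions)** *Assume (H1)–(H3).*

*(i) If $h$ is constant on $[a,b]$, then $N_n$ is bounded in probability.*

*(ii) Otherwise, both $N_n/\sqrt{\Lambda_n}$ and $\sqrt{\Lambda_n}/N_n$ are bounded in probability.*

To describe the limit of this ratio, take $k$ independent Poisson processes on $\mathbb R\times\bar E$ with intensity $e^T dT\otimes\mathcal W(dZ)$. Each choice of one point $(T_j,Z_j)$ from every process defines a line
$$t\longmapsto\sum_jp_jT_j-\tfrac12\langle K_\alpha Z,Z\rangle-t\langle v_\alpha,Z\rangle,\qquad Z=(Z_1,\dots,Z_k).\tag{2}$$
Both forms in $Z$ extend continuously to $\bar E^k$ by Proposition 3.1. Let $V_\alpha(J)$ be the number of corners of the lower envelope of these lines over the interval $J$, and put
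$$\kappa(\alpha)=\mathbb E\,V_\alpha([0,1]).$$

**Theorem 3.3 (Law of large numbers)** *Assume (H1)–(H3). Then $\kappa$ is bounded and measurable on $(a,b)$, and $\kappa(\alpha)=0$ if and only if $\dot h(\alpha)=0$. If moreover*

**(H4)** *$H_\alpha\cap H_\beta=\emptyset$ whenever $\alpha\ne\beta$,*

*then*
$$\frac{N_n}{\sqrt{\Lambda_n}}\longrightarrow\int_a^b\kappa(\alpha)\,d\alpha>0\qquad\text{in probability.}$$

**Theorem 3.4 (The constant for one center)** *If $k=1$ and (H1)–(H3) hold, then, for $\alpha\in(a,b)$,*
$$\kappa(\alpha)=\left(\frac{\langle A_\alpha\dot h(\alpha),\dot h(\alpha)\rangle}{\pi(1-\alpha)}\right)^{1/2}\le\frac{\|\dot h(\alpha)\|}{\sqrt\pi}.$$

**Remark 3.5** The order $\sqrt{\Lambda_n}$ does not involve $k$, and the hypotheses do not ask $k$ to be the number of groups in the population. In this model, finding few solutions over many levels is therefore to be expected for every $k$ satisfying them. A level at which the population solution jumps violates (H1). The theorems say nothing about such a level, but they can be applied on either side of it.

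The order is easily computed when the eigenvalues decay polynomially.

**Corollary 3.6** *If $\mu_i\sim\mu\, i^{-\nu}$ with $\mu>0$ and $\nu>1$, then Theorems 3.2 and 3.3 hold with $\sqrt{\Lambda_n}$ replaced by*
$$\mu^{-1/2}\Big(\frac{2\nu\sin(\pi/\nu)}{\pi(\nu-1)}\,\log n\Big)^{\nu/2}.$$

## 4 An example: curves with Brownian noise

Let $\gamma$ be the Wiener measure on $L^2[0,1]$. Then $\mu_i\sim(\pi i)^{-2}$, so $\sqrt{\Lambda_n}\sim4\log n$. For $k=1$, under (H1)–(H4), we obtain
$$\frac{N_n}{\log n}\longrightarrow\frac4{\sqrt\pi}\int_a^b\left(\frac{\langle A_\alpha\dot h,\dot h\rangle}{1-\alpha}\right)^{1/2}d\alpha\qquad\text{in probability.}$$
There are about $(b-a)n$ choices for the number of trimmed curves, but they produce only logarithmically many solutions.

The next result, valid for any $\gamma$, shows that both cases of Theorem 3.2 occur and that Theorem 3.3 has examples for every $k$. Consider the skewed law $dP_0\propto\exp\{-(x_{(1)})_+\}\,d\gamma$.

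**Proposition 4.1** *(i) For $k=1$, both $\gamma$ and $P_0$ satisfy (H1)–(H3) on every $[a,b]$. The path of $\gamma$ is constant, while $P_0$ satisfies (H4) on some interval.*

*(ii) Let $k\ge2$, and let $P$ be the uniform mixture of the translates of $P_0(\,\cdot\mid B(0,R))$ by $5lRe_1$, $l=1,\dots,k$. If $R$ is large, then $P$ satisfies (H1)–(H4) on some interval.*

## 5 Appendix. Proofs

The letters $c,C$ denote positive constants, independent of $n$ and of the levels. Given $d$, we write $x=(x',x'')$ for the first $d$ coordinates and the remaining ones. Then $\gamma(dx)=\varphi(x')\,dx'\,\gamma''(dx'')$, with $\varphi$ a normal density.

We use the following consequence of Anderson's inequality and the Cameron–Martin formula (see [4]). For every symmetric convex Borel set $B$ and every $g$ with $|g|_*<\infty$,
$$e^{-|g|_*^2/2}\,\gamma(B)\le\gamma(B+g)\le\gamma(B).\tag{3}$$
The same holds for $\gamma''$.

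Hypotheses (H1) and (H2) are in force until the last proof, and (H3) is in force after the proof of Proposition 3.1. Note that (H2) implies $r_\alpha>0$. Also, the quantile representation shows that $D$ is continuous, and that $D(\alpha_n,y;Q_n)\to D(\alpha,y)$ if $\alpha_n\to\alpha$ and $Q_n\to P$ weakly.

The first lemma follows the weak compactness argument of [6].

**Lemma 5.1** *Let $Q_n\to P$ weakly and $\alpha_n\to\alpha$ in $[a,b]$. If $\limsup_n D(\alpha_n,y_n;Q_n)\le\min D(\alpha,\cdot)$, then $y_n\to H_\alpha$ in norm, up to ordering.*

PROOF.- Pass to a subsequence along which, for $j$ in some set $J$, $y_{n,j}\to g_j$ weakly and $\|y_{n,j}-g_j\|^2/2\to\delta_j$, while $\|y_{n,j}\|\to\infty$ for $j\notin J$. Then $\ell_{y_n}$ converges pointwise to
$$\ell^*(x)=\min_{j\in J}\big(\|x-g_j\|^2/2+\delta_j\big).$$
For fixed $s$, the functions $(s-\ell_y)_+$, $y\in E^k$, are uniformly bounded and uniformly Lipschitz, so weak convergence is uniform over them. By (1),
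$$(1-\alpha)s-\int(s-\ell^*)_+\,dP\le\min D(\alpha,\cdot)\quad\text{for every }s.$$
Thus $J\neq\emptyset$, and $(g_j)_{j\in J}$, completed with repetitions, is a minimizer. By (H1), $J=\{1,\dots,k\}$ and $g$ is an ordering of $H_\alpha$.

Taking $s=r_\alpha^2/2$ now gives $\ell^*=\ell_g$ almost everywhere on $\{\ell_g<s\}$. Since every neighborhood of $g_j$ has positive probability, $\delta_j=0$ for all $j$. •

PROOF OF PROPOSITION 3.1.- Lemma 5.1 with $Q_n=P$ shows that $H_\alpha$ is continuous in $\alpha$. Its points are distinct, so it has a continuous ordering $h(\alpha)$.

Call a $C^2$ function *tame* if its second derivative is a bounded bilinear form when $|\cdot|$ replaces $\|\cdot\|$ on the $E$-components, and is continuous in the corresponding norm of forms. The domain keeps its usual topology.

*Step 1: an auxiliary function.* For $\theta=(y,w)\in E^k\times\mathbb R^k$ let
$$\phi_0=0,\qquad\phi_j(x)=w_j+\langle x,y_j\rangle-\|x\|^2/2,\qquad\Psi(\theta)=\int\max_{0\le j\le k}\phi_j\,dP.$$
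The function $\Psi$ is convex. Let $U_j$ be the cell on which $\phi_j$ is the largest. Fix $\alpha$, and put $h=h(\alpha)$ and $\theta_0=(h,((r_\alpha^2-\|h_j\|^2)/2)_j)$. We claim that $\Psi$ is tame near $\theta_0$.

For $\theta$ near $\theta_0$, the cells $U_1,\dots,U_k$ lie in the balls of (H2), and their boundaries are null. Identify a direction $(u,z)$ with the functions $\psi_0=0$, $\psi_j=z_j+\langle\cdot,u_j\rangle$. Then
$$\Psi'(\theta)[\psi]=\sum_{j\ge1}\int_{U_j}\psi_jf\,d\gamma .$$

Choose $d\ge3$ such that $h_1',\dots,h_k'$ are distinct, and fix $x''$. In the resulting slice $\mathbb R^d$, let $\varsigma_{ij}$ be the surface measure on $\{\phi_i=\phi_j=\max_l\phi_l\}$, weighted by $f\varphi/\|\nabla_{x'}(\phi_i-\phi_j)\|$. These faces lie in a fixed bounded set. For $i,j\ge1$ they are flat, and the gradient is bounded below. For $i=0$ they lie on a sphere whose radius $\varrho$ is the norm of the gradient, so their mass is $O(\varrho^{d-2})$. All the masses are therefore uniformly bounded.

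For distinct $i,j,l\ge1$, the affine functions $\phi_i-\phi_j$ and $\phi_i-\phi_l$ are linearly independent at $\theta_0$, where they define different bisectors. They remain so nearby. Hence their zero sets coincide in a slice only when $x''$ lies in a proper closed affine subspace, which is $\gamma''$-null. A sphere and a hyperplane meet in zero area. So, for each $\theta$ and almost every $x''$, triple ties have zero area. By dominated convergence, the moments in $x'$ of order at most two of $\varsigma_{ij}$ are then continuous at $\theta$.

When $\theta$ moves in a direction $\tilde\psi$, the face between $U_i$ and $U_j$ moves with normal speed $(\tilde\psi_i-\tilde\psi_j)/\|\nabla_{x'}(\phi_i-\phi_j)\|$. Differentiating over the moving cells in each slice, as in [13] and [9], gives
$$\Psi''(\theta)[\psi,\tilde\psi]=\sum_{0\le i<j\le k}\iint(\psi_i-\psi_j)(\tilde\psi_i-\tilde\psi_j)\,d\varsigma_{ij}\,d\gamma''.\tag{4}$$
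Differentiation under $\gamma''$ is allowed because only bounded $x''$ contribute and, after a step $t$, the points which change cell lie in slabs and spherical shells of volume $O(t)$, uniformly in $x''$.

The coefficients of $\psi_j$, as an affine function of $x'$, are $u_j'$ and $z_j+\langle x'',u_j''\rangle$. Their $L^4(\gamma'')$ norms are at most $C(|u_j|+|z_j|)$. The moments of $\varsigma_{ij}$ are bounded, and hence continuous in $\theta$ as elements of $L^2(\gamma'')$. Hölder's inequality in (4) proves the claim.

*Step 2: eliminating the radius.* Let $\mathbf 1=(1,\dots,1)$ and
$$G(\beta,y,q)=\max_s\{(1-\beta)s-\Psi(y,s\mathbf 1-q)\}.$$
This function is concave in $(y,q)$. By (1), $D(\beta,y)=G(\beta,y,(\|y_j\|^2/2)_j)$.

At $(\alpha,h,(\|h_j\|^2/2)_j)$ the maximum is attained at $s=r_\alpha^2/2$. The second derivative in $s$ is $-\sum_j\int\varsigma_{0j}(\mathbb R^d)\,d\gamma''$. It is negative because, for $x''$ near $h_1''$, the slice of the union of the balls has a boundary of positive area.

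By the implicit function theorem $G$ is $C^2$ near that point, and its second derivative is the Schur complement obtained by eliminating $s$. So $G$ is tame. Moreover,
$$\partial_{q_j}G=P(U_j),\qquad\partial_{y_j}G=-\int_{U_j}x\,dP.\tag{5}$$
The equation $\nabla_yD(\alpha,h)=0$ reads $p_jh_j=\int_{U_j}xf\,d\gamma$, with $p_j=P(U_j)>0$. The Cauchy–Schwarz inequality gives $|h_j|_*\le\sup f/p_j$. By (5) and tameness, $\alpha\mapsto h(\alpha)$ is continuous for $|\cdot|_*$.

*Step 3: recentering.* Define
$$\Gamma_\alpha(\beta,u,w)=G\big(\beta,\ h+u,\ (\|h_j\|^2/2+\langle h_j,u_j\rangle+w_j)_j\big).$$
It is tame near $(\alpha,0,0)$, and its second derivative is jointly continuous in $(\alpha,\beta,u,w)$. Adding $\epsilon\mathbf 1$ to $q$ adds $(1-\beta)\epsilon$ to $G$ and does not change the cells. So, for every real $\epsilon$,
$$D(\beta,h+u)=(1-\beta)\epsilon+\Gamma_\alpha\big(\beta,u,(\|u_j\|^2/2-\epsilon)_j\big).\tag{6}$$
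At $(\alpha,0,0)$ we have $\partial_u\Gamma_\alpha=0$ and $\partial_{w_j}\Gamma_\alpha=p_j$. This gives the formula for $A_\alpha$, with $K_\alpha=-\partial_u^2\Gamma_\alpha$. The bounds on $K_\alpha$ follow from concavity and tameness.

In particular $K_\alpha$ is compact. Also $A_\alpha\ge0$, since $h$ is a minimizer. Under (H3) it follows that $A_\alpha\ge cI$, uniformly in $\alpha$ by continuity. The implicit function theorem shows that $h$ is $C^1$ and that $v_\alpha=-\partial_\beta\partial_u\Gamma_\alpha(\alpha,0,0)$. Hence $|v_\alpha|_*<\infty$, and $v_\alpha$ is continuous in this norm. •

Let $\mathcal B=\{y\in E^k:\|y\|\le1+\max_\alpha\|h(\alpha)\|\}$.

**Lemma 5.2** *There are numbers $\rho_n\to0$ and events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ on which:*

*(a) every solution at a level $\beta\in[a,b]$ has an ordering $y$ with $\|y-h(\beta)\|\le\rho_n$;*

*(b) $|D_n-D|\le n^{-1/4}$ on $[a,b]\times\mathcal B$.*

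PROOF.- Almost surely, $P_n\to P$ weakly and the sample is dense in the support of $P$, which contains every $H_\alpha$. Comparison with fixed sample tuples near $h(\alpha)$ shows that any solutions at levels $\alpha_n\to\alpha$ satisfy the hypothesis of Lemma 5.1. Compactness of $[a,b]$ gives (a).

For (b), with probability tending to one, the maximum in (1) can be restricted to a fixed interval $[0,S]$, for both $P$ and $P_n$. The functions $(s-\ell_y)_+$ with $s\le S$ and $y\in\mathcal B$ vanish outside a fixed ball. On that ball they are maxima of zero and $k$ linear functionals of $(1,x,\|x\|^2)$ with bounded coefficients. These functionals have Rademacher complexity $O(n^{-1/2})$. So do the maxima, by the contraction principle and the identity $2\max(u,v)=u+v+|u-v|$, as in [3]. Symmetrization gives a uniform error $O_{\mathbb P}(n^{-1/2})$. •

We need a slight modification of $\Lambda_n$. For $\lambda>0$ put
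$$\tau_i=\frac{\lambda\mu_i}{1+\lambda\mu_i},\qquad m=\frac12\sum_i\tau_i,\qquad\sigma^2=\frac12\sum_i\tau_i^2=\lambda\mathcal I'(\lambda).$$
The function $\sigma$ increases from $0$ to $\infty$. From now on, $\lambda=\lambda_n\to\infty$ is the solution of $\mathcal I(\lambda)+\log(\sqrt{2\pi}\sigma)=\log n$, that is,
$$n\,e^m\prod_i(1+\lambda\mu_i)^{-1/2}=\sqrt{2\pi}\,\sigma.\tag{7}$$
For large $n$ we have $0\le\log(\Lambda_n/\lambda)\le\sigma^{-2}\log(\sqrt{2\pi}\sigma)$. Thus $\lambda\sim\Lambda_n$ and $\lambda n^{-1/4}\to0$. Also $m/\lambda\to0$, by dominated convergence.

**Lemma 5.3** *Let $d\ge0$, $\omega_i>-1$ and $\sum|\omega_i|<\infty$. Put*
$$F_n(t)=n\lambda^{-d/2}\,\gamma\Big\{\frac\lambda2\sum_{i>d}(1+\omega_i)x_{(i)}^2\le m+t\Big\}.$$
*Then $F_n(t)\le Ce^t$ for all $t$ and large $n$, and*
$$F_n(t)\to e^t\prod_{i\le d}\mu_i^{1/2}\prod_{i>d}(1+\omega_i)^{-1/2}.$$
*Moreover, for large $n$,*
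$$n\,\gamma\big\{\tfrac\lambda2(\|x\|^2+|x|^2)\le m+t\big\}\ge ct^2,\qquad0\le t\le\lambda.\tag{8}$$

PROOF.- Let $Y$ be the quadratic form in the definition of $F_n$. Then
$$\int e^{-Y}d\gamma=\prod_{i>d}(1+\lambda\mu_i)^{-1/2}(1+\omega_i\tau_i)^{-1/2}.$$
Under the probability proportional to $e^{-Y}\gamma$, the variable $Y$ has the law of $\frac12\sum_{i>d}\tilde\tau_i\xi_i^2$, where $\tilde\tau_i=\tau_i(1+\omega_i)/(1+\omega_i\tau_i)\in(0,1)$. Since $|\tilde\tau_i-\tau_i|\le C|\omega_i|$, its mean is $m+O(1)$ and its variance is $\tilde\sigma^2=\sigma^2+O(1)$.

The standardized variable is asymptotically normal by Lyapunov's theorem. The numbers $\tilde\tau_i^2/\tilde\sigma^2$ add up to $2$ and are eventually below $1/2$. By concavity of the logarithm, its characteristic function has modulus
$$\prod_{i>d}(1+u^2\tilde\tau_i^2/\tilde\sigma^2)^{-1/4}\le(1+u^2/2)^{-1}.$$
By Fourier inversion, the tilted density $g_n$ of $Y$ satisfies $\sigma g_n\le C$ and $\sqrt{2\pi}\sigma g_n(m+u)\to1$ for each $u$. The first two assertions follow from (7) and the identity
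$$\gamma\{Y\le m+t\}=\Big(\int e^{-Y}d\gamma\Big)\int_{-\infty}^te^{m+u}g_n(m+u)\,du.$$

For (8), require the first four coordinates to contribute at most $t$, and the others at most $m$. These events are independent. The first has probability at least $c(t/\lambda)^2$. The second has probability at least $c\lambda^2/n$, by the case $d=4$, $\omega_i=\mu_i$. •

Relative to a level $\alpha$, we describe $y\in E^k$ by
$$Z_j=\sqrt\lambda\,(y_j-h_j(\alpha)),\qquad T_j=\tfrac12\|Z_j\|^2-m,\qquad\Sigma=\sum_j\big(|T_j|+|Z_j|^2\big),$$
and we call $\Sigma$ its *size*. We write $T_j(x),Z_j(x)$ for the values corresponding to $y_j=x$.

**Lemma 5.4** *Let $\alpha_n\to\alpha$ and $M\in\mathbb R$. Relative to $\alpha_n$, the $k$ point processes $\{(T_j(X_i),Z_j(X_i)):i\le n\}$, restricted to $(-\infty,M]\times\bar E$, converge in law to independent Poisson processes with intensities $\vartheta_je^TdT\otimes\mathcal W$, where $\vartheta_j>0$. The convergence holds jointly, with independent limits, for two limiting levels having no center in common.*

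PROOF.- Fix $j$ and drop it from the notation. Put $g_n=h_j(\alpha_n)$ and $g=h_j(\alpha)$, so that $|g_n-g|_*\to0$. Let $\chi\ge0$ be a bounded continuous function of finitely many coordinates. For large $d$, the integral $n\int_{\{T\le t\}}\chi(Z)\,d\gamma$ equals
$$\int_{\mathbb R^d}\chi(z)\,\varphi\Big(g_n'+\frac z{\sqrt\lambda}\Big)\,n\lambda^{-d/2}\gamma''\Big\{\frac\lambda2\|x''-g_n''\|^2\le m+t-\frac{\|z\|^2}2\Big\}\,dz .$$
If $g_n''$ is replaced by zero, Lemma 5.3 and dominated convergence give the limit $e^{t-|g'|_*^2/2}\int\chi\,d\mathcal W$. By (3), restoring $g_n''$ introduces a factor between $e^{-|g_n''|_*^2/2}$ and $1$. Letting $d\to\infty$, the true limit is $e^{t-|g|_*^2/2}\int\chi\,d\mathcal W$.

To pass to weak convergence in $\bar E$, let $\epsilon,B>0$ and $B\mu_{d+1}<1$. The event $\{T\le t,\ |Z''|^2\ge\epsilon\}$ is contained in the ellipsoid $\{T-B|Z''|^2/2\le t-B\epsilon/2\}$. By (3) and Lemma 5.3,
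$$\limsup_n\, n\gamma\{T\le t,\ |Z''|^2\ge\epsilon\}\le e^{t-B\epsilon/2}\prod_{i>d}(1-B\mu_i)^{-1/2}.$$
This vanishes on letting $d\to\infty$ and then $B\to\infty$.

The balls $\{T\le M\}$ shrink to $g$. So the mean measures under $P$ converge weakly as claimed, with $\vartheta=f(g)e^{-|g|_*^2/2}$. Balls shrinking to different points are eventually disjoint. The Poisson limit theorem for independent points completes the proof. •

Put $L=\operatorname{diag}(p_j)^{-1}K_\alpha$. Proposition 3.1 and its proof give
$$|Lz|_*\le C|z|,\qquad\|(I-L)z\|\ge c\|z\|.\tag{9}$$

**Lemma 5.5** *(a) Let $\beta=\alpha+t/\sqrt\lambda$. Up to a term which does not depend on $y$, $\lambda D(\beta,y)$ equals the expression in (2) plus $o(1)$, uniformly in $\alpha$ and for bounded $t$ and $\Sigma$.*

*(b) Let $g_j$ be the mean of $P$ on the $j$-th untrimmed cell of $y$ at level $\beta$. For each $\eta>0$ there is $\rho>0$ such that, if $|\beta-\alpha|\le\rho$, $\|y-h(\alpha)\|\le\rho$ and $n$ is large, then*
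$$\sqrt\lambda\,(g_j-h_j(\alpha))=(LZ)_j+\Delta_j,\qquad|\Delta_j|_*\le\eta\sqrt\Sigma+C\sqrt\lambda\,|\beta-\alpha|.$$
*The last term can be omitted if $h$ is constant and $\beta\in[a,b]$.*

PROOF.- Use (6) with $\epsilon=m/\lambda$, so that $\Gamma_\alpha$ is evaluated at $u=Z/\sqrt\lambda$, $w=T/\lambda$. In (a), the increment from $(\alpha,0,0)$ tends to zero in the usual norm, and it is $O(\lambda^{-1/2})$ when $u$ is measured by $|\cdot|$. Taylor's formula and tameness give the result.

In (b), formula (5) gives $P(U_j)(g_j-h_j)=-\partial_{u_j}\Gamma_\alpha(\beta,u,w)$. By tameness,
$$\big|\partial_u\Gamma_\alpha(\beta,u,w)-\partial_u\Gamma_\alpha(\beta,0,0)+K_\alpha u\big|_*\le o(1)|u|+C\|w\|,$$
and $P(U_j)=p_j+o(1)$. Here $o(1)$ is uniform as $\rho\to0$ and $n\to\infty$. Since $|w_j|\le\rho^2/2+m/\lambda$, we have $\sqrt\lambda|w_j|=\sqrt{|w_j||T_j|}=o(1)\sqrt\Sigma$.

Finally, $\partial_u\Gamma_\alpha(\beta,0,0)=\nabla_yD(\beta,h(\alpha))$ has $|\cdot|_*$-norm at most $C|\beta-\alpha|$, and it vanishes if $h$ is constant. •

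The following is the main estimate. Solutions are ordered as in Lemma 5.2.

**Proposition 5.6** *Fix $R>0$ and let $I_\alpha=\{\beta\in[a,b]:|\beta-\alpha|\le R/\sqrt\lambda\}$. Let $N_n(\alpha,M)$ be the number of solutions at levels in $I_\alpha$ whose size relative to $\alpha$ is at least $M$. For large $n$, all $\alpha$ and all $M\ge0$,*
$$\mathbb E\big[N_n(\alpha,M)\,1_{\Omega_n}\big]\le Ce^{-cM}.$$
*The variables $N_n(I_\alpha)1_{\Omega_n}$ are uniformly integrable. If $h$ is constant, $R/\sqrt\lambda$ can be replaced by some fixed $\rho>0$.*

PROOF.- On $\Omega_n$, the solutions under consideration satisfy $\|y-h(\alpha)\|\le\rho_n'$ for some numbers $\rho_n'\to0$. We only count tuples with this property. Their coordinates are different sample points, lying in the balls of (H2). By (3) and Lemma 5.3, the expected number of them with $\Sigma<M+1$ is at most $Ce^{kM}$. It is therefore enough to prove the bound for solutions with $M\le\Sigma<M+1$, for large integers $M$, and then to add up.

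Put $\tilde Z=(I-L)Z$ and $S_j=\|\tilde Z_j\|^2/2-m$. By (9), $|S_j-T_j|\le C|Z|^2$, so that
$$\Sigma\le\sum_j|S_j|+C_1|Z|^2.\tag{10}$$
Again by (9), we can fix $\theta\in(0,1)$ and $c_0\in(0,1)$ such that
$$Q(z):=\|(I-L)z\|^2-2\theta C_1|z|^2\ge c_0\|z\|^2 .$$
Let $\epsilon=\theta/(4k)$. We distinguish two cases.

*Case 1: $S_j\le\epsilon M$ for every $j$.* We show that there are few such tuples, whether or not they are solutions. We have $\sum S_j\le k\epsilon M$, while (10) gives $\sum S_j-C_1|Z|^2\le2k\epsilon M-M$. Averaging these inequalities with weights $1-\theta$ and $\theta$,
$$\tfrac12Q(Z)-km\le-\theta M/2.\tag{11}$$

The form $Q(z)-\|z\|^2$ is bounded for $|\cdot|$. Splitting each component of $z$ after $d$ coordinates,
$$Q(z)\ge c_0\|z'\|^2+\|z''\|^2-C\|z'\||z''|-C|z''|^2\ge\tfrac{c_0}2\|z'\|^2+\|z''\|^2-C_2|z''|^2,$$
with $C_2$ independent of $d$ and $\alpha$. Choose $d$ with $C_2\mu_{d+1}<1$. Put $\omega_i=c_0/2-1$ for $i\le d$, $\omega_i=-C_2\mu_i$ for $i>d$, and
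$$Y_j=\tfrac12\sum_i(1+\omega_i)(Z_j)_{(i)}^2-m.$$
Then $\sum_jY_j\le-\theta M/2$ by (11), and $|Y_j|\le|T_j|+C|Z_j|^2\le CM$.

Thus the vector $(\lceil Y_j\rceil)_j$ takes at most $(CM)^k$ values $(i_j)_j$, each with $\sum i_j\le k-\theta M/2$. Now $Y_j$ depends only on $y_j$. By (3) and Lemma 5.3, the expected number of tuples having a given value is at most $C\prod_je^{i_j}$. This case contributes at most $CM^ke^{-\theta M/2}$.

*Case 2: $S_j>\epsilon M$ for some $j$.* We show that such a solution leaves a large region empty. Let $y$ be a solution at $\beta\in I_\alpha$. Replacing $y_j$ by a sample point $x$, and keeping the cells, increases $D(\beta,\cdot)$ by at most
$$\tfrac12P(U_j)\big(\|x-g_j\|^2-\|y_j-g_j\|^2\big).$$
If this quantity is negative, the new tuple is in $\mathcal B$. By optimality and Lemma 5.2(b), the quantity is then at least $-2n^{-1/4}$. Hence, for large $n$, every sample point satisfies
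$$\tfrac\lambda2\|x-g_j\|^2\ge\tfrac\lambda2\|y_j-g_j\|^2-1.$$

Put $\tilde g=h_j(\alpha)+(LZ)_j/\sqrt\lambda$ and $z=\sqrt\lambda(x-\tilde g)$. The last inequality reads $\|z-\Delta_j\|^2\ge\|\tilde Z_j-\Delta_j\|^2-2$. Expanding the squares and using duality,
$$\tfrac12(\|z\|^2+|z|^2)-m\ \ge\ S_j-1-\tfrac12|\Delta_j|_*^2-|\tilde Z_j||\Delta_j|_*\ \ge\ S_j-\tfrac\epsilon2\Sigma-C.$$
The second inequality uses $|\tilde Z_j|\le C\sqrt\Sigma$ and Lemma 5.5(b) with $\eta$ small. This choice of $\eta$ fixes $\rho$ when $h$ is constant. For large $M$, the ellipsoid
$$\big\{x:\ \tfrac\lambda2(\|x-\tilde g\|^2+|x-\tilde g|^2)\le m+\epsilon M/3\big\}$$
therefore contains no sample point. It is determined by $y$ and $j$, and it does not depend on $\beta$.

Since $m+\epsilon M\le\|\tilde Z_j\|^2/2\le C\lambda\rho_n'^2$, the ellipsoid lies in $B(h_j(\alpha),\delta)$, and $\epsilon M\le\lambda$. Also $|\tilde g|_*\le C$. By (3) and (8), its probability is at least $cM^2/n$. Given the $k$ points of the tuple, the other $n-k$ points avoid it with probability at most $e^{-cM^2}$. This case contributes at most $Ce^{kM-cM^2}$, and the bound is proved.

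Finally, on $\Omega_n$,
$$N_n(I_\alpha)\le\prod_j\#\{i\le n:X_i\in B(h_j(\alpha),\delta),\ T_j(X_i)\le M\}+N_n(\alpha,M).$$
For fixed $M$ the factors are binomial with bounded means, so the product is bounded in $L^2$. The last term has mean at most $Ce^{-cM}$ on $\Omega_n$. This proves uniform integrability. •

PROOF OF THEOREM 3.2.- Cover $[a,b]$ by $O(\sqrt\lambda)$ intervals $I_\alpha$, or by a fixed number of them if $h$ is constant. Proposition 5.6 with $M=0$ gives (i) and the upper bound in (ii).

If $h$ is not constant, there is a subinterval on which $|h(\beta)-h(\beta')|\ge c_1|\beta-\beta'|$ for some $c_1>0$. Take it so short that the ranges of the different $h_j$ on it are disjoint. Given $M$, place in it a grid with spacing $3c_1^{-1}\sqrt{M/\lambda}$. Call a grid level *good* if its solutions have size less than $M$ relative to that level.

On $\Omega_n$, two good levels cannot share a solution, by the triangle inequality for $|\cdot|$. By Proposition 5.6 and Markov's inequality, at least half of the levels are good with probability at least $1-Ce^{-cM}-o(1)$. In that case $N_n\ge c\sqrt{\lambda/M}$. Since $M$ is arbitrary, (ii) follows. •

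The law of large numbers is based on the following local result.

**Proposition 5.7** *Let $\alpha_n\to\alpha\in(a,b)$ and let $J$ be a compact interval. Almost surely, the envelope of the lines (2) over $J$ is formed by finitely many of them, and*
$$N_n(\alpha_n+J/\sqrt\lambda)-1\longrightarrow V_\alpha(J)\quad\text{in law.}$$
*The counts at two limiting levels having no center in common are asymptotically independent.*

PROOF.- The factors $\vartheta_j$ in Lemma 5.4 amount to translations of the $T_j$. These add the same constant to all the lines, so they do not affect $V_\alpha$.

Consider the finitely many lines with $\max_jT_j\le M$, and let $\mathcal E_M$ be their envelope ($+\infty$ if there are none). Given the numbers of Poisson points and their $Z$-coordinates, the $T$-coordinates have a joint density. The intercepts are affine functions of them, whose coefficient vectors are distinct vertices of a box. Any three such vertices are affinely independent. Hence, almost surely, no two lines meet above an endpoint of $J$ and no three are concurrent.

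For a finite family in this general position, each line is either strictly lowest somewhere in $J$ or strictly above the envelope throughout $J$. Both properties survive small uniform perturbations.

Apply Skorokhod's representation to Lemma 5.4. By Lemmas 5.5(a) and 5.2(b), and the continuity of $p_j,K_\alpha,v_\alpha$, the rescaled empirical scores of the sample tuples with $\max_jT_j\le M$ are such perturbations, up to a common term. Hence, with probability tending to one, the tuples which are best in this family somewhere in the window correspond exactly to the lines forming $\mathcal E_M$ over $J$.

Use this with $M'>M$ in place of $M$. If $\mathcal E_{M'}\ne\mathcal E_M$ on $J$, then at some level no tuple with $\max_jT_j\le M$ is a solution, and so a solution of size greater than $M$ exists. Proposition 5.6 gives
$$\mathbb P(\mathcal E_{M'}\ne\mathcal E_M\text{ on }J)\le Ce^{-cM}.$$
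These events increase with $M'$. So the full envelope equals $\mathcal E_M$ on $J$ with probability at least $1-Ce^{-cM}$.

By the same proposition, the restriction to $\max_jT_j\le M$ changes the sample count with probability at most $Ce^{-cM}+o(1)$. Letting $M\to\infty$ proves the convergence. Independence follows from Lemma 5.4. •

PROOF OF THEOREM 3.3.- *Step 1: the function $\kappa$.* The window $\alpha+(t+J)/\sqrt\lambda$ can be viewed from the level $\alpha$ or from $\alpha_n=\alpha+t/\sqrt\lambda$. By Proposition 5.7, $V_\alpha(t+J)$ and $V_\alpha(J)$ have the same law. Almost surely there is no corner at a given abscissa, so $\mathbb EV_\alpha([0,R])=R\kappa(\alpha)$ for every positive integer $R$.

If $\dot h(\alpha)=0$, the lines are horizontal and $\kappa(\alpha)=0$. Conversely, if $\kappa(\alpha)=0$, a single line lies below all the others on the whole of $\mathbb R$. All the slopes then coincide, which forces $v_\alpha=0$ and hence $\dot h(\alpha)=0$.

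Fix an integer $R\ge1$. Divide $[a,b]$ into consecutive closed windows $W_l$ of length $R/\sqrt\lambda$, the last one possibly shorter. Let $l(\alpha)$ be the index of the first window containing $\alpha$, and put
$$\zeta_n(\alpha)=(N_n(W_{l(\alpha)})-1)\,1_{\Omega_n}.$$
These variables are uniformly integrable, and $\zeta_n(\alpha)\to V_\alpha([0,R])$ in law. Thus $R\kappa$ is the pointwise limit of the uniformly bounded step functions $\mathbb E\zeta_n$. In particular, $\kappa$ is bounded and measurable.

*Step 2: adding up the windows.* Assume (H4). Then $\zeta_n(\alpha)$ and $\zeta_n(\beta)$ are asymptotically independent for $\alpha\ne\beta$. For each $B>0$, bounded convergence applied to the covariances shows that the variance of $\int_a^b\min(\zeta_n,B)\,d\alpha$ tends to zero. Uniform integrability removes the truncation. Hence, in probability,
$$\frac1{\sqrt\lambda}\sum_l(N_n(W_l)-1)=\frac1R\int_a^b\zeta_n\,d\alpha+o_{\mathbb P}(1)\longrightarrow\int_a^b\kappa\,d\alpha.\tag{12}$$

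*Step 3: solutions counted more than once.* Define the *address* of a set of $k$ points as the smallest $\beta\in[a,b]$ minimizing $\min|y-h(\beta)|$, where the inner minimum runs over the orderings $y$ of the set. Let $B_l$ be the number of solutions in $W_l$ whose address is not interior to $W_l$. Each set has one address, and consecutive windows share a solution. So, on $\Omega_n$,
$$\sum_l(N_n(W_l)-1)-\sum_l(B_l-1)_+\le N_n\le1+\sum_l(N_n(W_l)-1).\tag{13}$$

Put $G_{n,R}(\alpha)=R^{-1}\mathbb E[(B_{l(\alpha)}-1)_+1_{\Omega_n}]$. Split each window into at most $R$ pieces of length at most $1/\sqrt\lambda$. Proposition 5.6 shows that $G_{n,R}\le C$ for large $n$, with $C$ independent of $R$. If $\dot h(\alpha)=0$, then $G_{n,R}(\alpha)\le\mathbb E\zeta_n(\alpha)/R\to0$.

Suppose that $\dot h(\alpha)\neq0$. Let $\alpha_n\to\alpha$, and let $y$ have size less than $M$ relative to $\alpha_n$, with address $\beta_n$. Some ordering of $H_{\beta_n}$ is within $2\sqrt{M/\lambda}$ of $h(\alpha_n)$ for $|\cdot|$. By compactness and (H4), $\beta_n\to\alpha$, and that ordering is eventually $h(\beta_n)$. As $h$ is $C^1$, for large $n$,
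$$|\beta_n-\alpha_n|\le C_\alpha\sqrt{M/\lambda},\qquad C_\alpha=4/|\dot h(\alpha)|.$$
So a piece farther than $C_\alpha\sqrt{M/\lambda}$ from the ends of its window contributes to $B_{l(\alpha)}$ only solutions of size at least $M$ relative to its left endpoint. By Proposition 5.6,
$$\limsup_nG_{n,R}(\alpha)\le Ce^{-cM}+C(1+C_\alpha\sqrt M)/R.$$

Consequently $\lim_R\limsup_nG_{n,R}(\alpha)=0$ for every $\alpha\in(a,b)$. By Fatou's lemma and dominated convergence,
$$\limsup_n\frac1{\sqrt\lambda}\sum_l\mathbb E[(B_l-1)_+1_{\Omega_n}]\le\int_a^b\limsup_nG_{n,R}\,d\alpha\longrightarrow0\quad\text{as }R\to\infty.$$
With (12), (13) and $\lambda\sim\Lambda_n$, this proves the convergence. The limit is positive because, by (H4), $\dot h\ne0$ on a nonempty open set. •

PROOF OF THEOREM 3.4.- Divide (2) by $p=1-\alpha$. The lines become $Y-t\zeta$, with $Y=T-\langle LZ,Z\rangle/2$ and $\zeta=\langle v_\alpha,Z\rangle/p$. The points $(Y,Z)$ form a Poisson process with intensity $e^YdY\otimes e^{\langle LZ,Z\rangle/2}\mathcal W(dZ)$.

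Here $L$ is symmetric, nonnegative and of trace class, with norm less than one. Diagonalizing it shows that the second factor is a finite measure. After normalization, it makes $\zeta$ a centered normal variable with variance
$$\bar\sigma^2=p^{-2}\langle(I-L)^{-1}v_\alpha,v_\alpha\rangle=\langle A_\alpha\dot h,\dot h\rangle/p.$$
The normalizing constant only translates $Y$.

A corner is a crossing $(t,w)$ of two lines with no other line below it. The change of variables from the two intercepts to $(t,w)$ has Jacobian $|\zeta-\zeta'|$. The probability that no line passes below $(t,w)$ is $\exp(-e^w\mathbb Ee^{t\zeta})$. By Mecke's formula, the intensity of corners at $t$ is
$$\frac12\,\mathbb E\big[|\zeta-\zeta'|e^{t(\zeta+\zeta')}\big]\int_{\mathbb R}e^{2w}\exp(-e^w\mathbb Ee^{t\zeta})\,dw=\frac12\,\mathbb E|\zeta-\zeta'|=\frac{\bar\sigma}{\sqrt\pi}.$$
Here $\zeta'$ is an independent copy of $\zeta$, and we used the independence of $\zeta-\zeta'$ and $\zeta+\zeta'$. The inequality in the statement follows from $K_\alpha\ge0$. •

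PROOF OF COROLLARY 3.6.- The summands of $\mathcal I$ are monotone in $\lambda\mu_i$. Comparison with an integral gives
$$2\mathcal I(\lambda)\sim(\lambda\mu)^{1/\nu}\int_0^\infty\Big[\log(1+x^{-\nu})-\frac1{1+x^\nu}\Big]dx=(\lambda\mu)^{1/\nu}\,\frac{\pi(1-1/\nu)}{\sin(\pi/\nu)}.$$
It remains to set $\mathcal I(\Lambda_n)=\log n$. •

PROOF OF PROPOSITION 4.1.- (i) Let $Q$ be $\gamma$ or $P_0$. Let $h$ be an $\alpha$-trimmed mean of $Q$, which exists by Theorem 3.2 in [6], and let $r$ be its radius. Put $s=r^2/2$ and
$$F(y)=\int(s-\|x-y\|^2/2)_+\,dQ(x).$$
For $0<\vartheta<1/\mu_1$ we can write $\gamma\propto e^{-\vartheta\|x\|^2/2}\gamma_1$, with $\gamma_1$ Gaussian. The function $(s-\|u\|^2/2)_+e^{\|u\|^2/(2s)}$ is log-concave, and so is $dQ/d\gamma$. For small $\epsilon>0$, the quadratic form $\|x-y\|^2/s+\vartheta\|x\|^2-\epsilon\|y\|^2$ is nonnegative.

Thus $e^{\epsilon\|y\|^2/2}F(y)$ is the $\gamma_1$-integral of a function which is log-concave in $(x,y)$. Marginals of log-concave functions are log-concave [14]. Applying this to finite-dimensional projections of $x$ and passing to the limit, $e^{\epsilon\|y\|^2/2}F(y)$ is log-concave.

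Being optimal, $h$ is the mean of $Q$ on $B(h,r)$, so $\nabla F(h)=0$. Therefore
$$F(y)\le F(h)\,e^{-\epsilon\|y-h\|^2/2}.\tag{14}$$
By (1), $D(\alpha,y;Q)-D(\alpha,h;Q)\ge F(h)-F(y)$. So the minimum is unique, and the score grows quadratically near it. The optimal balls for $\alpha\in[a,b]$ stay in a bounded set, because $D(b,y;Q)\to\infty$ as $\|y\|\to\infty$. On bounded sets $dQ/d\gamma$ is bounded above and away from zero. Hence (H1)–(H3) hold.

For $\gamma$, symmetry gives $h\equiv0$. If the path of $P_0$ were a constant $h$ on $(0,1)$, then $\int_{B(h,r)}(x_{(1)}-h_{(1)})\,dP_0=0$ for every $r$. The first coordinate is independent of the others, so this would give
$$\int(x_{(1)}-h_{(1)})\,e^{-t(x_{(1)}-h_{(1)})^2}dP_0=0\quad\text{for all }t>0.$$
By uniqueness of Laplace transforms, the first coordinate would be symmetric about $h_{(1)}$. This is false, since its density has a single corner, at zero, and is not even. So $\dot h\ne0$ somewhere, and $h$ is injective on some interval $[a',b']$.

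(ii) Let $h$ and $r$ refer to $P_0$. Take $R$ so large that $B=B(0,R)$ contains the balls $B(h(\alpha'),r_{\alpha'}+1)$ for $\alpha'\in[a',b']$, and $P_0(B)>1-a'$. Define $\alpha$ by $(1-\alpha)P_0(B)=1-\alpha'$. Put $s=r_{\alpha'}^2/2$ and $y_l^*=5lRe_1+h(\alpha')$. Then $s$ is the $(1-\alpha)$-quantile of $\ell_{y^*}$ under $P$.

For $y\in E^k$, the ball $B(y_j,r_{\alpha'})$ meets at most one component of $P$. Call its index $l(j)$, chosen arbitrarily if it meets none. By (14),
$$\int(s-\ell_y)_+\,dP\le\sum_j\int\big(s-\tfrac12\|x-y_j\|^2\big)_+dP\le\frac{F(h(\alpha'))}{kP_0(B)}\sum_je^{-\epsilon\|y_j-y^*_{l(j)}\|^2/2}.$$
Both inequalities are equalities at $y^*$, and the first is strict if two coordinates of $y$ equal the same $y^*_l$. By (1), the only minimizers are the orderings of $y^*$, and the score grows quadratically near them.

On the supports of the components, $dP/d\gamma$ is a positive continuous function of $x_{(1)}$, which ranges over disjoint compact intervals. So (H2) holds, and with it (H1) and (H3). Hypothesis (H4) follows from the injectivity of $h$ and the separation of the components. •
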